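# A Necessary and Sufficient Condition for the Strong Law of Large Numbers for Triangular Arrays of Associated Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider triangular arrays whose rows are associated, centred and square integrable, with prescribed bounds on the covariance tails and on the integrated marginal tails. An explicit series condition is shown to be necessary and sufficient for all arrays satisfying these bounds to obey the strong law of large numbers. The row lengths, norming constants and bounds are arbitrary, and no relation between the rows is assumed. The proof gives matching upper and lower estimates, with absolute constants, for the largest possible tail probability of a row sum. As applications, we find the admissible row lengths under power bounds, and show that the second moment theorem for independent arrays extends to a given covariance bound only if that bound has finite range.

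**Key Words:** Strong law of large numbers, associated random variables, triangular arrays, complete convergence.

## 1 Introduction

Random variables $X_1,\ldots,X_k$ are called associated (Esary, Proschan and Walkup (1967)) when any two coordinatewise nondecreasing, square integrable functions of them have nonnegative covariance. Independent variables have this property. It is preserved by nondecreasing maps, by joining independent families, and by changing the signs of all the variables.

Strong laws for a single associated sequence are due to Newman (1984), Birkel (1989) and Louhichi (2000), among others. Dewan and Prakasa Rao (1997, Theorem 2.3) treated arrays with centred, stationary, associated rows of length $k_n=O(n^\gamma)$, $\gamma<3/2$, and bounded covariance sums. They proved that the row sums satisfy $S_{n,k_n}/n\to0$ a.s., provided that, for some $\delta>1$,

$$E\Big[\max_{n^2<j\le(n+1)^2}|S_{j,k_j}-S_{n^2,k_{n^2}}|\Big]^2=O(n^{4-\delta}).\tag{1.1}$$

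This is a condition on the joint distribution of different rows.

Conditions on the individual rows can be obtained from the moment inequalities of Birkel (1988) and Shao and Yu (1996), or from the exponential inequalities of Ioannides and Roussas (1999), Oliveira (2005), Doukhan and Neumann (2007) and Xing, Yang and Liu (2008). These give sufficient conditions under particular rates of covariance decay. More is known under independence. Nagaev (1972) characterized the strong law, and Hitczenko and Montgomery-Smith (2001) obtained two-sided tail estimates. Hu, Móricz and Taylor (1989) showed that domination by a square integrable variable suffices for centred independent rows of length $n$ normed by $n$.

Here we determine exactly when row-by-row bounds on the covariances and marginals, (A1) and (A2) below, force the strong law. From the row length and the two bounds we define an explicit function $\Psi$, and we prove that

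$$e^{-16}\,\Psi(256x)\le\sup P\Big(\max_{j\le k}|X_1+\cdots+X_j|\ge x\Big)\le C\,\Psi(x/C),\qquad x>0.$$

The supremum is over all centred associated rows satisfying the bounds, and $C$ is an absolute constant. The criterion for the strong law follows (Theorem 2.6). It needs neither (1.1) nor stationarity, nor any growth or regularity assumption. Its necessity concerns the class of all arrays with the given bounds, since a particular array may converge for other reasons. We know of no earlier criterion of this kind under association.

## 2 SLLN for Triangular Arrays

Let $k\ge1$ be an integer, let $u:\{0,1,\ldots\}\to[0,\infty)$ be nonincreasing, and let $Y\ge0$ be an integrable random variable. Put $G(t)=E(Y-t)^+$. Denote by $\mathcal A(k,u,Y)$ the class of associated vectors $(X_1,\ldots,X_k)$ with zero means and finite variances such that

(A1) $\displaystyle\sum_{j:|j-i|\ge r}\operatorname{Cov}(X_i,X_j)\le u(r)$ for all $i$ and all $r\ge0$;

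(A2) $E(|X_j|-t)^+\le G(t)$ for all $j$ and all $t\ge0$.

Condition (A1) bounds the coefficient of Cox and Grimmett (1984). Condition (A2) holds, in particular, when each $|X_j|$ is stochastically dominated by $Y$. We write $S_j=X_1+\cdots+X_j$.

For $x>0$ and an integer $m$ with $1\le m\le k$, set $y=x/m$ and $\omega=x^2/(km)$. With $r$ running over the integers, define

$$J_m(x)=\frac1\omega\max_{1\le r\le k/m}\min\{u(r-1),\;yG(y/r)\},$$

$$W_m(x)=\frac1\omega\max_{1\le r\le k/m}\min\{u(r-1),\;rE[(Y\wedge(y/r))^2]\}.$$

Let $p_m=e^{-1}$ if $W_m(x)\ge1$, and $p_m=\min\{e^{-1},J_m(x)\}$ otherwise. Finally, let

$$\Psi(x)=\max_{1\le m\le k}p_m^{\,m}.\tag{2.1}$$

To interpret this, cut the row into $m$ pieces, each of which is to contribute $y$. The number $J_m$ measures how often a piece may contain a run of $r$ values of size $y/r$. The inequality $W_m\ge1$ says that smaller runs can supply $y$ by ordinary fluctuation.

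The first lemma collects tools going back to Newman (1980, 1984) and Newman and Wright (1982).

**Lemma 2.1:** Let $X_1,\ldots,X_k$ be associated, and let $\varphi(s)=((s-a)^+)^2$ for some real $a$.

(a) If $f,g,h$ are square integrable functions of the $X_j$, and $g$ and $h-f$ are nondecreasing, then $\operatorname{Cov}(f,g)\le\operatorname{Cov}(h,g)$. In particular, applying nondecreasing 1-Lipschitz maps to the coordinates does not increase their covariances.

(b) If the $X_j$ are bounded and centred, then $P(\max_jS_j\ge a+x)\le x^{-2}E\varphi(S_k)$ for $x>0$.

(c) If the $X_j$ are bounded, and the $X_j^*$ are independent with the same marginal laws, then
$$E\varphi(S_k)\le E\varphi\Big(\sum_jX_j^*\Big)+2\sum_{i<j}\operatorname{Cov}(X_i,X_j).$$

*Proof:* Part (a) follows from the definition of association. For (b), let $A_j=\{\max_{i\le j}S_i\ge a+x\}$. By convexity,

$$\varphi(S_k)1_{A_k}\ge x^21_{A_k}+\sum_{j<k}1_{A_j}\varphi'(S_j)X_{j+1},$$

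and each term of the sum has nonnegative mean by association.

For (c), let $U,V$ be bounded and associated, and let $U^*,V^*$ be independent with the same marginals. Hoeffding's identity and $0\le\varphi''\le2$ give

$$E\varphi(U+V)-E\varphi(U^*+V^*)=\iint\varphi''(s+t)\operatorname{Cov}(1_{U>s},1_{V>t})\,ds\,dt\le2\operatorname{Cov}(U,V).$$

Detach the summands one at a time, conditioning on those already detached. ∎

The next lemma is the main step. It uses a whole sequence of lags and truncation levels at once.

**Lemma 2.2:** Let $1\le L_0\le\cdots\le L_N$ be integers and let $0\le t_0\le\cdots\le t_N$. Let $X_1,\ldots,X_k$ be associated, with $0\le X_j\le t_N$ and $\operatorname{Cov}(X_i,X_j)=0$ for $|i-j|\ge L_N$. Suppose that, for all $i$ and all $0\le l<N$,

$$\sum_{j:\,0\le j-i<L_0}\operatorname{Cov}(X_i\wedge t_0,X_j\wedge t_0)\le v,\qquad\sum_{j\ge i+L_l}\operatorname{Cov}(X_i,X_j)\le d_l,\qquad E(X_i-t_l)^+\le d_l.$$

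Then, with $B_l=\prod_{j=0}^l(3e^{4L_jt_j})$,

$$\log Ee^{S_k-ES_k}\le k\Big(B_0v+\sum_{l=0}^{N-1}B_{l+1}d_l\Big).\tag{2.2}$$

*Proof:* Put $X_j=0$ for $j>k$, $F_i=\exp\sum_{j\ge i}X_j$ and $M_i=EF_i$. The sequence $M_i$ is nonincreasing. Define

$$\alpha_l=\max_i\frac{\operatorname{Cov}(X_i,F_{i+L_l})}{M_{i+1}},\qquad\beta_l=\max_i\frac{E[(X_i-t_l)^+F_i]}{M_{i+1}},\qquad\Delta_l=\alpha_l+\beta_l.$$

Clearly $\beta_N=0$. Since $F_{i+L_N}$ is Lipschitz on the range of the variables, Lemma 2.1(a) gives $\alpha_N=0$.

Fix $l$ and write $L=L_l$, $t=t_l$, $s=Lt$, $w=e^s$ and $Z_j=X_j\wedge t$. Fix also an index $i$, and relabel so that $i=0$. We claim that, for $1\le d\le L$,

$$\operatorname{Cov}(X_0,F_d)\le(w^2\kappa+2w^3\Delta_l)M_1,\qquad\text{where }\kappa=\sum_{d\le j<L}\operatorname{Cov}(Z_0,Z_j).\tag{2.3}$$

Let $U=\exp\sum_{d\le j<L}Z_j$, $V=\exp\sum_{L\le j<2L}Z_j$ and $F=F_{2L}$. Since $1\le U,V\le w$, the function $(wU+wV-UV)F$ is nondecreasing in $U$, $V$ and $F$. Therefore

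$$\operatorname{Cov}(Z_0,UVF)\le w\operatorname{Cov}(Z_0,UF)+w\operatorname{Cov}(Z_0,VF).\tag{2.4}$$

The functions $F_L-VF$ and $X_0-Z_0$ are nondecreasing, so

$$\operatorname{Cov}(Z_0,VF)\le\operatorname{Cov}(X_0,F_L)\le\alpha_lM_1.$$

In the same way, $\operatorname{Cov}(Z_j,F)\le\operatorname{Cov}(X_j,F_{j+L})\le\alpha_lM_1$ for $0\le j<L$. Using first $E(UF)\ge EU\,EF$ and then Lemma 2.1(a), we get

$$\begin{aligned}\operatorname{Cov}(Z_0,UF)&\le\operatorname{Cov}(Z_0,U)\,EF+\operatorname{Cov}(Z_0U,F)\\&\le w\kappa M_1+w\operatorname{Cov}(Z_0,F)+tw\sum_{d\le j<L}\operatorname{Cov}(Z_j,F)\\&\le\{w\kappa+w(1+s)\alpha_l\}M_1.\end{aligned}$$

As $1+s\le w$, the left side of (2.4) is at most $(w^2\kappa+2w^3\alpha_l)M_1$.

It remains to remove the truncation. Telescoping from the left, and using $e^{X_j}-e^{Z_j}\le(X_j-t)^+e^{X_j}$, gives

$$0\le F_d-UVF\le w^2\sum_{d\le j<2L}(X_j-t)^+F_j.\tag{2.5}$$

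Hence

$$\operatorname{Cov}(Z_0,F_d-UVF)+\operatorname{Cov}(X_0-Z_0,F_d)\le(2sw^2+1)\beta_lM_1\le2w^3\beta_lM_1,$$

and (2.3) follows.

Now let $l\ge1$. Taking $d=L_{l-1}$ in (2.3) yields $\alpha_{l-1}\le w^2d_{l-1}+2w^3\Delta_l$. To bound $\beta_{l-1}$, put $H=\exp\sum_{0\le j<L}Z_j\le w$. Then

$$(X_0-t_{l-1})^+F_0\le(X_0-t)^+F_0+w(X_0-t_{l-1})^+F_L+t(F_0-HF_L).$$

The three terms on the right have means at most $\beta_lM_1$, $w(d_{l-1}+\alpha_l)M_1$ and $sw\beta_lM_1$, the last by telescoping as in (2.5). Thus $\beta_{l-1}\le wd_{l-1}+w^2\Delta_l$, and so

$$\Delta_{l-1}\le3e^{3L_lt_l}(d_{l-1}+\Delta_l),\qquad1\le l\le N.\tag{2.6}$$

Finally take $l=0$ and $d=1$. By Lemma 2.1(a) and (2.3),

$$\begin{aligned}M_0&\le M_1Ee^{Z_0}+w\operatorname{Cov}(X_0,F_1)+\beta_0M_1\\&\le\{Ee^{Z_0}+w^3\kappa+3w^4\Delta_0\}M_1.\end{aligned}$$

We have $Ee^{Z_0}\ge1$ and $\log Ee^{Z_0}\le EX_0+w\operatorname{Var}Z_0$. In the original labelling, this gives

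$$\log(M_i/M_{i+1})\le EX_i+B_0(v+\Delta_0).$$

Sum over $i$ and iterate (2.6), using $\Delta_N=0$. ∎

**Remark 2.3:** Balancing a lag against a truncation level is an idea of Rio (2000). Merlevède, Peligrad and Rio (2009, 2011) did this at many scales for mixing sequences. Their decoupling errors carry the supremum of the exponential over a whole block, and logarithmic factors appear at the exponential mixing rate. An exact criterion leaves no room for such factors. Inequality (2.4) avoids them, because association creates a gap while the factor $F$ stays inside the expectation.

**Lemma 2.4:** There is an absolute constant $C$ such that, for every member of $\mathcal A(k,u,Y)$ and every $x>0$,

$$P\Big(\max_{j\le k}|S_j|\ge Cx\Big)\le C\,\Psi(x).$$

*Proof:* The class is invariant under a change of sign, and the assertion is trivial when $\Psi(x)>e^{-2}$. It is therefore enough to prove, with an absolute constant $C$, that $P(\max_jS_j\ge Cx)\le Ce^{-T}$ whenever $T\ge2$ and $\Psi(x)\le e^{-T}$. For such $T$, (2.1) gives

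$$W_m(x)<1\quad\text{and}\quad J_m(x)\le e^{-T/m}\qquad\text{if }m\le k\text{ and }m<T.\tag{2.7}$$

We may assume that $u(r)=0$ for $r\ge k$, since this changes neither the class nor $\Psi$.

*Step 1: choice of lags and levels.* Put $a=2x/k$ and $X_j'=\operatorname{sign}(X_j)(|X_j|-a)^+$. Then

$$S_j\le4x+\sum_{i\le j}(X_i'-EX_i').\tag{2.8}$$

Let $g(t)=\max_jE(|X_j'|-t)^+$, so that $g(t)\le G(t+a)$. For $2\le\tau\le T$ define

$$t(\tau)=\min\Big\{t\ge0:g(t)\le\frac{e^{-\tau}x}{k}\Big\},\qquad L(\tau)=\min\Big\{L\ge1:u(L)\le\frac{\tau e^{-\tau}x^2}{kT}\Big\},$$

with $L$ an integer. Both functions are nondecreasing. We show that

$$L(\tau)\,t(\tau)\le2\tau x/T.\tag{2.9}$$

Take $m=\min\{k,\lfloor T/\tau\rfloor\}$, with the corresponding $y$ and $\omega$. Put $\ell=\lfloor k/m\rfloor$ and $\delta=e^{-T/m}$. Since $T/m\ge\tau$, (2.7) applies, and

$$\delta\omega/y\le e^{-\tau}x/k,\qquad\delta\omega\le\tau e^{-\tau}x^2/(kT).$$

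Let $\rho$ be the largest $r\in\{1,\ldots,\ell\}$ with $yG(y/r)\le\delta\omega$, and let $\rho=0$ if there is none. If $\rho<\ell$, then $J_m(x)\le\delta$ forces $u(\rho)\le\delta\omega$. There are three cases.

(i) If $\rho=\ell$, then $t(\tau)=0$, because $y/\ell\le a$.

(ii) If $1\le\rho<\ell$, then $L(\tau)\le\rho$ and $t(\tau)\le y/\rho$.

(iii) If $\rho=0$, then $L(\tau)=1$. Also $E(|X_j|-y)^+\le u(0)/y\le\delta\omega/y$, so $t(\tau)\le(y-a)^+$.

When $m=k$, case (ii) cannot occur and $y\le a$, so $t(\tau)=0$. When $m<k$, we have $m\ge T/(2\tau)$ and $L(\tau)t(\tau)\le y$. This proves (2.9).

*Step 2: the variance at the lowest level.* Write $t_0=t(2)$ and $L_0=L(2)$, and let $Z_j^0$ be $X_j'$ clipped to $[-t_0,t_0]$. We show that, for every $i$,

$$\sum_{j:\,0\le j-i<L_0}\operatorname{Cov}(Z_i^0,Z_j^0)\le\frac{16x^2}{kT}.\tag{2.10}$$

We may suppose that $t_0>0$. In the notation of Step 1 with $\tau=2$, we then have $m\ge T/4$, so the bound $4\omega$ suffices. Case (i) is excluded, and in case (iii) the sum is at most $u(0)\le\omega$.

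In case (ii), put $t=y/\rho\ge t_0$. The identity

$$2\int_0^t(z-s)^+ds=(z\wedge t)^2+2t(z-t)^+,\qquad z\ge0,$$

together with (A2), gives

$$\operatorname{Var}Z_j^0\le E[(Y\wedge t)^2]+2tG(t)\le E[(Y\wedge t)^2]+2\omega/\rho.$$

Let $r$ be the largest integer in $[0,\rho]$ with $rE[(Y\wedge t)^2]\le\omega$. By the Cauchy–Schwarz inequality, the terms of (2.10) with $j-i<r$ contribute at most $3\omega$. If $r=\rho$, there are no other terms. If $r<\rho$, then

$$(r+1)E[(Y\wedge(y/(r+1)))^2]>\omega,$$

so $W_m(x)<1$ forces $u(r)<\omega$. The other terms then contribute at most $\omega$, and (2.10) follows.

*Step 3: truncation and decoupling.* Let $\tau_l=\min\{2^{l+1},T\}$ for $0\le l\le N$, where $N$ is the first index with $\tau_N=T$. Put $L_l=L(\tau_l)$ and $t_l=t(\tau_l)$, and let $Z_j$ be $X_j'$ clipped to $[-t_0,t_N]$. Then

$$X_j'-EX_j'\le Z_j-EZ_j+(X_j'-t_N)^++g(t_0).$$

Here $kg(t_0)\le x$, and Markov's inequality gives

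$$P\Big(\sum_j(X_j'-t_N)^+\ge x\Big)\le e^{-T}.$$

In view of (2.8), it remains to bound the partial sums of the $Z_j-EZ_j$. Cut $\{1,\ldots,k\}$ into consecutive blocks of length $L_N$, the last possibly shorter. We treat the union $I$ of the odd-numbered blocks; the even-numbered ones are handled identically.

Let $(Z_j^*)_{j\in I}$ have the same law as $(Z_j)$ on each block, with different blocks independent. Put $S^*=\sum_{j\in I}(Z_j^*-EZ_j^*)$ and $\lambda=T/(128x)$. Apply Lemma 2.2 to the variables equal to $\lambda(Z_j^*+t_0)$ on $I$ and to zero off $I$, with lags $L_l$ and levels $\lambda(t_l+t_0)$. By (2.10) and the definitions of $L_l$ and $t_l$, we may take

$$v=T/k,\qquad d_l=(T/k)\,\tau_le^{-\tau_l}.$$

By (2.9), $L_l\lambda(t_l+t_0)\le\tau_l/32$. For $l<N$ we have $\tau_l=2^{l+1}$ and $\tau_0+\cdots+\tau_{l+1}\le4\tau_l$. Hence $B_0\le3e^{1/4}$ and $B_{l+1}\le3^{l+2}e^{\tau_l/2}$. It follows that

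$$Ee^{\lambda S^*}\le e^{c_1T},\qquad\text{where }c_1=3e^{1/4}+\sum_{l\ge0}3^{l+2}2^{l+1}e^{-2^l}<\infty.$$

Let $K=128(c_1+1)$ and $\varphi(s)=((s-Kx)^+)^2$. Since $\varphi(s)\le\lambda^{-2}e^{\lambda(s-Kx)}$, we get $E\varphi(S^*)\le128^2x^2e^{-T}$. Twice the sum of the covariances over pairs of distinct odd blocks is at most $ku(L_N)\le x^2e^{-T}$. Lemma 2.1(b), followed by Lemma 2.1(c) for the block sums, now gives

$$P\Big(\max_j\sum_{i\in I,\;i\le j}(Z_i-EZ_i)\ge(K+1)x\Big)\le(128^2+1)e^{-T}.$$

This completes the proof. ∎

**Lemma 2.5:** For every $x>0$, the class $\mathcal A(k,u,Y)$ has a strictly stationary member for which

$$P(S_k\ge x/256)\ge e^{-16}\,\Psi(x).$$

*Proof:* We may assume that $\Psi(x)>0$. Let $m$ attain the maximum in (2.1), with the corresponding $y$ and $\omega$, and put $\ell=\lfloor k/m\rfloor$. Note that $y^2/2\le\ell\omega\le y^2$. Define $r$, $\mu$ and a random variable $\xi$ as follows, writing $t=y/r$.

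If $W_m(x)\ge1$, let $r$ attain the maximum in $W_m$ and put $\mu=1$. Let $\xi$ be the product of $Y\wedge t$ and an independent Bernoulli variable with mean $\omega/\{2r^2E[(Y\wedge t)^2]\}$. This mean is at most $1/(2r)$.

If $W_m(x)<1$, let $r$ attain the maximum in $J_m$ and put $\mu=p_m$. Let $\xi$ equal $t$ with probability $\mu m/(2k)$, and zero otherwise. Here $2rE\xi=\mu\omega/y\le G(t)$.

In both cases $0\le\xi\le t$, and

$$P(\xi>0)\le\frac1{2r},\qquad2r^2E\xi^2=\mu\omega\le u(r-1),\qquad2rE(\xi-s)^+\le G(s)\quad(s\ge0).\tag{2.11}$$

Take independent copies $\xi_j,\xi_j'$, $j\in\mathbb Z$, of $\xi$, and set

$$\eta_i=\max_{i-r<j\le i}\xi_j,\qquad\eta_i'=\max_{i-r<j\le i}\xi_j',\qquad X_i=\eta_i-\eta_i'.$$

This sequence is strictly stationary and symmetric. It is associated, being a nondecreasing function of the independent variables $\xi_j$ and $-\xi_j'$. Condition (A2) follows from the last inequality in (2.11).

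The covariances vanish at lags $r$ and above. For $0\le h<r$, let $\zeta$ be the maximum of the $r-h$ variables shared by $\eta_i$ and $\eta_{i+h}$. Given $\zeta$, these two variables are independent, and their conditional means are 1-Lipschitz functions of $\zeta$. Thus

$$\operatorname{Cov}(\eta_i,\eta_{i+h})\le\operatorname{Var}\zeta\le(r-h)E\xi^2.$$

Hence $\sum_j\operatorname{Cov}(X_i,X_j)\le\mu\omega\le u(r-1)$, and (A1) holds.

Let $R=X_1+\cdots+X_\ell$. We claim that

$$P(R\ne0)\le2\mu,\qquad ER^2\ge\mu y^2/64,\qquad ER^4\le64\mu y^4.\tag{2.12}$$

The first inequality is trivial if $\mu=1$. Otherwise it holds because $R$ involves at most $4\ell$ copies of $\xi$.

For the second, let $n_j$ be the number of $i\in\{1,\ldots,\ell\}$ with $i-r<j\le i$. Let $f_j(z)$ be the mean of $\eta_1+\cdots+\eta_\ell$ when $\xi_j$ is replaced by $z$. Any $r-1$ copies of $\xi$ all vanish with probability at least $1/2$, so $f_j(z)-f_j(0)\ge n_jz/2$. Since $P(\xi>0)\le1/2$, the Cauchy–Schwarz inequality gives

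$$\operatorname{Var}f_j(\xi)\ge\tfrac12E\{f_j(\xi)-f_j(0)\}^2\ge n_j^2E\xi^2/8.$$

The $n_j$ sum to $\ell r$, and at most $2\ell$ of them are nonzero. The centred variables $f_j(\xi_j)$ are orthogonal projections of $R$ onto mutually orthogonal subspaces. Therefore

$$ER^2\ge\sum_j\operatorname{Var}f_j(\xi)\ge\ell r^2E\xi^2/16\ge\mu y^2/64.$$

For the third, cut $R$ into blocks of length $r$, the last possibly shorter. The block sums are centred and bounded by $y$, and their variances add up to at most $\ell\mu\omega\le\mu y^2$. Blocks of equal parity are independent, so the total of each parity has fourth moment at most $3\mu^2y^4+\mu y^4\le4\mu y^4$. Minkowski's inequality completes the proof of (2.12).

From (2.12) we obtain

$$\frac{\mu y^2}{64}\le\frac{2\mu y^2}{256}+\{64\mu y^4P(|R|\ge y/16)\}^{1/2}.$$

By symmetry, $P(R\ge y/16)\ge2^{-21}\mu\ge e^{-15}p_m$.

Let $m'=\lceil m/16\rceil$. Require each of the first $m'$ consecutive pieces of length $\ell$ to have sum at least $y/16$, and the rest of the row to have nonnegative sum. These events are increasing, and the last has probability at least $1/2$. Association and $p_m\le e^{-1}$ therefore give

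$$P(S_k\ge x/256)\ge\tfrac12(e^{-15}p_m)^{m'}\ge e^{-16}p_m^{\,16(m'-1)+1}\ge e^{-16}p_m^{\,m}.\qquad∎$$

Now let $k_n$, $u_n$ and $Y_n$ be as above for each $n\ge1$, with corresponding functions $G_n$ and $\Psi_n$. Call an array $\{X_{nj},1\le j\le k_n,n\ge1\}$ *admissible* if its $n$th row belongs to $\mathcal A(k_n,u_n,Y_n)$ for every $n$. Write $S_{n,l}=\sum_{j\le l}X_{nj}$.

**Theorem 2.6:** For any positive constants $b_n$, the following are equivalent.

(i) For every $\varepsilon>0$,
$$\sum_{n=1}^\infty\Psi_n(\varepsilon b_n)<\infty.\tag{2.13}$$

(ii) For every admissible array and every $\varepsilon>0$,
$$\sum_{n=1}^\infty P\Big(\max_{l\le k_n}|S_{n,l}|\ge\varepsilon b_n\Big)<\infty.$$

(iii) For every admissible array, $\max_{l\le k_n}|S_{n,l}|/b_n\to0$ a.s.

(iv) For every admissible array with strictly stationary rows, $S_{n,k_n}/b_n\to0$ a.s.

*Proof:* Lemma 2.4 with $x=\varepsilon b_n/C$ shows that (i) implies (ii). The Borel–Cantelli lemma then gives (iii), which contains (iv).

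Suppose that (2.13) fails for some $\varepsilon$. Choose the $n$th row by Lemma 2.5 with $x=\varepsilon b_n$, and take the rows independent of one another. By the second Borel–Cantelli lemma, $S_{n,k_n}\ge\varepsilon b_n/256$ infinitely often, almost surely. Thus (iv) fails. ∎

**Remark 2.7:** Put $z=ku(0)/x^2$. Both $J_m$ and $W_m$ are at most $mz$, so $p_m\le\min\{e^{-1},mz\}$. Hence, for every integer $M\ge1$,

$$p_m^{\,m}\le(mz)^Me^{M-m}\le c_Mz^M\qquad(m\ge M).\tag{2.14}$$

In the setting of Dewan and Prakasa Rao (1997), one can take $Y_n=|X_{n1}|$ and $u_n$ equal to a fixed constant. Then (2.14) with $M=1$ verifies (2.13) along the rows indexed by squares when $\gamma<3/2$. Condition (1.1), with the Markov and Borel–Cantelli inequalities, controls the rows in between, and their theorem follows. Theorem 2.6 says exactly which bounds on the rows make a condition such as (1.1) unnecessary.

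## 3 Applications

We say that *the strong law holds* when the equivalent statements of Theorem 2.6 do. Below, $c$ denotes a positive constant, not depending on $n$ or $m$, whose value may change.

We first show that only single runs matter under a mild condition on the variances. Conditions of this type were used for independent arrays by Hu, Szynal and Volodin (1998).

**Theorem 3.1:** Suppose that $\sum_n(k_nu_n(0)/b_n^2)^M<\infty$ for some integer $M\ge1$. Then the strong law holds if and only if

$$\sum_{n=1}^\infty\frac{k_n}{b_n^2}\max_{1\le r\le k_n}\min\{u_n(r-1),\;b_nG_n(\varepsilon b_n/r)\}<\infty\qquad\text{for every }\varepsilon>0.\tag{3.1}$$

The hypothesis is satisfied when $b_n=n$, $\sup_nu_n(0)<\infty$ and $k_n=O(n^\gamma)$ for some $\gamma<2$.

*Proof:* Up to factors depending only on $\varepsilon$, the $n$th term of (3.1) is $J_1(\varepsilon b_n)$ for the $n$th row. Since $\Psi\ge\min\{e^{-1},J_1\}$, condition (3.1) is necessary.

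Conversely, let $x=\varepsilon b_n$. By (2.14), the terms of (2.1) with $m\ge M$ have a bound that is summable in $n$. For $m<M$ and large $n$ we have $W_m(x)<1$, so $p_m^{\,m}\le J_m(x)\le J_1(x/m)$. This is summable by (3.1). ∎

The next result goes beyond the hypothesis of Theorem 3.1.

**Theorem 3.2:** Let $b_n=n$ and $k_n\ge n$. For all $n$, let $u_n(r)=(1+r)^{-\theta}$ and $P(Y_n>t)=\min\{1,t^{-q}\}$, where $\theta>0$ and $q>2$. Put

$$\nu=\frac{\theta(q-2)}{q-1+\theta}.$$

Then the strong law holds if and only if

$$\sum_n\frac{k_n}{n^{2+\nu}}<\infty\qquad\text{and}\qquad\sum_ne^{-\varepsilon n^2/k_n}<\infty\ \text{ for every }\varepsilon>0.$$

In particular, for $k_n=\lfloor n^\gamma\rfloor$ with $\gamma\ge1$, it holds if and only if $\gamma<\min\{2,1+\nu\}$.

*Proof:* Write $k=k_n$ and $x=\varepsilon n$, with $n$ large. We have $G(t)\le ct^{1-q}$ for $t>0$, and $G(t)=t^{1-q}/(q-1)$ for $t\ge1$. The quantities $r^{-\theta}$ and $y^{2-q}r^{q-1}$ both equal $y^{-\nu}$ at $r=y^{\nu/\theta}$. Consequently

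$$J_m(x)\le c\,\frac{km}{x^2}\Big(\frac mx\Big)^\nu,\qquad W_m(x)\le\frac{km}{x^2}.$$

The terms of (2.1) with $m\ge\min\{x^2/k,\sqrt x\}$ are at most $e^{-x^2/k}+e^{-\sqrt x}$. For the other terms, $p_m\le J_m(x)\le cx^{-\nu/2}$. Among these, the terms with $m\ge4/\nu$ are at most $cx^{-2}$, and those with $m<4/\nu$ are at most $ckx^{-2-\nu}$. This proves sufficiency.

For necessity we may take $\varepsilon\le1/2$. The choice $m=1$, $r=\lceil x^{\nu/\theta}\rceil\le k$ gives

$$\Psi(x)\ge\min\{e^{-1},ckx^{-2-\nu}\}.$$

Next take $m=\lceil x^2/k\rceil\le x$ and $r=1$. Since $Y\ge1$ and $y\ge1$, we get $W_m(x)\ge km/x^2\ge1$. Hence $\Psi(x)\ge e^{-1-x^2/k}$, and both series must converge. ∎

**Remark 3.3:** The exponent $2+\nu$ is the critical order in the moment inequality of Shao and Yu (1996), which offers another route to sufficiency when $k_n$ is a power of $n$. Theorem 3.2 allows arbitrary $k_n\ge n$ and supplies the converse.

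Finally we consider the second moment theorem of Hu, Móricz and Taylor (1989). Under (A1) and (A2), no rate of covariance decay can replace independence in it, short of finite range.

**Theorem 3.4:** Let $k_n=b_n=n$ and $u_n=u$ for all $n$. The strong law holds for every choice $Y_n=Y$ with $EY^2<\infty$ if and only if $u(r)=0$ for some $r$.

*Proof:* Theorem 3.1 applies with $M=2$. If $u(r_0)=0$, where we may take $r_0\ge1$, the series (3.1) is at most

$$\sum_nG(\varepsilon n/r_0)\le\frac{r_0EY^2}{2\varepsilon}<\infty.$$

Suppose instead that $u$ never vanishes, and put $\delta_i=\min\{u(2^i),2^{-i}\}$ for $i\ge1$. Choose disjoint sets $I_i\subset\{i,i+1,\ldots\}$ with $\lceil1/\delta_i\rceil$ elements each. For each $i$ and each $j\in I_i$, give the law of $Y$ an atom of mass $\delta_i2^{i-2j}$ at $2^{j-i+2}$. These masses add up to at most $\sum_{j\ge1}4^{-j}<1$, and we place the remaining mass at zero. Then

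$$EY^2=16\sum_i\lceil1/\delta_i\rceil\,\delta_i2^{-i}\le32.$$

For $j\in I_i$ and $2^j\le n<2^{j+1}$, take $r=2^i\le n$. Then $u(r-1)\ge\delta_i$ and

$$nG(n/r)\ge2^j\cdot2^{j-i+1}\cdot\delta_i2^{i-2j}\ge\delta_i.$$

Thus each $j\in I_i$ contributes at least $\delta_i/2$ to the series (3.1) with $\varepsilon=1$. Each $i$ then contributes at least $1/2$, and the series diverges. ∎
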